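\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\VCD}{\mathrm{VCD}}
\newcommand{\RTD}{\mathrm{RTD}}
\newcommand{\NCTD}{\mathrm{NCTD}}
\newcommand{\sm}{\setminus}
\newcommand{\eset}{\emptyset}
\newcommand{\seq}{\subseteq}
\newcommand{\ra}{\rightarrow}
\newcommand{\impl}{\Rightarrow}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cK}{{\mathcal K}}

\DeclareMathOperator{\SMN}{SMN}
\DeclareMathOperator{\GMN}{GMN}
\DeclareMathOperator{\IMN}{IMN}
\DeclareMathOperator{\STD}{STD}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\rd}{rd}

\title{Invariant Saturating Matchings of Cost\\ Nearly Linear in the VC-Dimension}
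\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A saturating matching can teach every concept in a finite class of
VC-dimension $d$ with $d$ labeled examples, provided that teacher and
learner use the same names for instances and labels. We show that they
can dispense with common names at a polylogarithmic price. Every such
class can be taught by unordered sets of $O(d\log^3 d)$ examples to a
learner that is invariant under permutations of the instances and flips
of their labels. The previous bound, obtained from recursive teaching,
was $O(d^2)$, and some classes require $d$ examples. Thus avoiding
collusion in the sense of invariance has nearly linear cost, whereas
avoiding it in the sense of Goldman and Mathias is known to have
quadratic cost in the worst case.
\end{abstract}

\section{Introduction} \label{sec:introduction}

Let $C$ be a class of $0,1$-valued concepts over a finite domain $X$,
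and let $d$ be its VC-dimension. In batch teaching, a teacher describes
a concept $c \in C$ by a set of correctly labeled examples, from which
a learner has to recover $c$. Simon and Telle~\cite{ST2025} arranged the
matching problems behind several recent teaching
models~\cite{MSSZ2022,ST2024,FGHHT2024} in a hierarchy, all of whose
parameters are bounded by $d$. These matchings depend on arbitrary
choices. A greedy matching, for instance, can be decoded only by a
learner who breaks ties in the same way as the teacher. It is natural
to ask how much of their efficiency is owed to such agreements.

There are two established ways of ruling out collusion. Goldman and
Mathias~\cite{GM1996} require that additional correct examples do not
mislead the learner. The optimal cost under this requirement is the
no-clash teaching dimension $\NCTD$~\cite{KSZ2019}. Zilles, Lange, Holte
and Zinkevich~\cite{ZLHZ2011} require instead that a protocol does not
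depend on the representation of the class. Recursive teaching meets both
requirements, and its cost $\RTD$ is $O(d^2)$~\cite{HWLW2017}. It has
recently been shown that $\RTD$~\cite{CLW2026,HS2026,BCIM2026} and even
$\NCTD$~\cite{HS2026,BCIM2026} can be of order $d^2$. This settles the
worst case for the first requirement. For the second one, we know of no
published bound in terms of $d$ that is better than $O(d^2)$.

We prove the bound $O(d\log^3 d)$. Our samples are plain sets, exactly as
in~\cite{ST2025}. They carry no order, no repetitions and no side
information, and nothing is assumed about the domain. This is the main
source of difficulty: the learner cannot be told which example serves
which purpose, and an example that is added in order to destroy one
symmetry of the sample may create another. The result concerns sample
size only. We do not provide efficient algorithms, and we have not
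optimized the constants.

\section{Preliminaries} \label{sec:preliminaries}

For a concept $c$ and $U \seq X$, let $c[U] = \{(x,c(x)) : x \in U\}$.
The sets $c[U]$ are the labeled samples that $c$ is \emph{consistent}
with. A sample is \emph{realizable} if some $c \in C$ is consistent with
it. Following~\cite{ST2025}, a \emph{$C$-saturating matching} is an
injective mapping $M$ that gives each $c \in C$ a sample $M(c)$ with which
$c$ is consistent. Its \emph{cost} is $\max_c |M(c)|$, and $\SMN(C)$ is
the least possible cost. We write $a \sd b = \{x : a(x) \neq b(x)\}$ and
call $|a \sd b|$ the \emph{distance} of $a$ and $b$. Logarithms have
base~$2$.

A \emph{renaming} $g$ consists of a bijection $x \mapsto gx$ between two
domains and of a bit $e_x$ for each instance $x$. It maps the example
$(x,y)$ to $(gx, y \oplus e_x)$, and thereby acts on samples, concepts and
classes. Note that $ga \sd gb = g(a \sd b)$. The renamings that map $C$
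onto itself form a group, which is always denoted by $G$. For $A \seq X$,
the subgroup $G_A$ consists of all $g \in G$ that fix each example in
$A \times \{0,1\}$. Thus $ga$ agrees with $a$ on $A$ whenever $g \in G_A$.

A \emph{learner} is a partial mapping $L$ from labeled samples to $C$. It
is \emph{invariant} if $L(S) = c$ implies $L(gS) = gc$ for all $g \in G$.
Our object of study is the following parameter.
\begin{description}
\item[IMN:]
The \emph{invariant matching number} $\IMN(C)$ is the least cost of a
$C$-saturating matching $M$ for which some invariant learner $L$ satisfies
$L(M(c)) = c$ for all $c \in C$. Such a learner exists iff
\begin{equation} \label{eq:invariant}
\forall g \in G,\ \forall c,c' \in C:\ gM(c) = M(c') \impl gc = c'
\enspace ,
\end{equation}
because~(\ref{eq:invariant}) says that $L(gM(c)) := gc$ is well defined.
\end{description}

\begin{remark}
Suppose that teacher and learner hold copies of $C$ that differ by an
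unknown renaming, which is also applied to the transmitted sample. A
learner that succeeds for all such renamings
forces~(\ref{eq:invariant}). Conversely, an invariant learner can be
transported to any copy of $C$, and the outcome does not depend on the
renaming used for the transport. Hence $\IMN(C)$ is the optimal cost of
teaching $C$ independently of its representation.
\end{remark}

\noindent
Our main result reads as follows.

\begin{theorem} \label{th:main}
If $\VCD(C) \le d$ and $d \ge 2$, then $\IMN(C) = O(d \log^3 d)$.
\end{theorem}

Section~\ref{sec:first-look} relates $\IMN$ to the known parameters, and
Section~\ref{sec:tools} collects some tools. The proof of
Theorem~\ref{th:main} then has three steps. In Section~\ref{sec:anchor},
we find for each concept a small set of instances, a sparse random subset
of which still locates the concept approximately once its elements are
named. In Section~\ref{sec:decoding}, we use this set to build an invariant
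learner that votes over random subsets of an unordered sample. That
learner can serve exponentially many orbits of $G$ on $C$. In
Section~\ref{sec:bound}, classes with still more orbits are handled by
Hall's theorem. Section~\ref{sec:final-look} draws some conclusions.

\section{A First Look at the Invariant Matching Number}
\label{sec:first-look}

We start with three simple observations. The parameters $\GMN'$ and
$\STD_{min}$ in the third one are defined in~\cite{ST2025}.
\begin{enumerate}
\item $\SMN(C) \le \IMN(C)$, with equality if $G$ is trivial. \\
{\bf Reason:} For trivial $G$, condition~(\ref{eq:invariant}) is
injectivity.
\item $\IMN(C) \le \RTD(C)$. \\
{\bf Reason:}
Recursive teaching removes, round by round, all concepts that can be
distinguished from the other remaining ones by the least number of
examples. Let $M(c)$ be a distinguishing sample of this size for $c$. The
concepts $c$ and $gc$ are removed in the same round. If $gM(c) = M(c')$,
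then both $gc$ and $c'$ are consistent with this sample, and it
distinguishes each of them in its own round. Hence $gc = c'$.
\item For each $d \ge 1$, there is a class $C$ with
$\IMN(C) = \VCD(C) = d$ and $\GMN'(C) = \STD_{min}(C) = 1$. \\
{\bf Reason:}
Take the powerset over $d$ instances and add $2^d$ instances on which all
concepts vanish. If $M(c)$ omits one of the first $d$ instances, then
flipping the label of that instance fixes $M(c)$ and moves $c$. Thus
$\IMN(C) = d$. We have $\GMN'(C) = 1$ because $1+|X| \ge |C| > 1$. A subset
teaching sequence may first keep, for each concept, the $d$ original
instances together with one private new instance, and then the private
instance alone. Thus $\STD_{min}(C) = 1$.
\end{enumerate}
The third observation shows that Theorem~\ref{th:main} is optimal up to
the factor $\log^3 d$. It also shows that $\IMN$ is not bounded by any
function of a parameter below $\min\{\VCD,\RTD\}$ in the hierarchy
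of~\cite{ST2025}.

\section{Probabilistic Tools} \label{sec:tools}

From now on, $C$ is fixed and $d \ge \VCD(C)$ is an integer. By increasing
$d$, we may assume that it exceeds a sufficiently large absolute constant.
All constants in the $O$-notation are absolute. We set
\[
D = 40d^2\ ,\quad R = 3\lceil 100 \log d \rceil\ ,\quad \eta = 1/64
\enspace ,
\]
and we fix a continuous function $\varphi:[0,1] \ra [0,1]$ that equals $0$
on $[0,\eta/2]$ and $1$ on $[\eta,1]$. By Sauer's Lemma~\cite{S1972}, $C$
has at most $\min\{(n+1)^d , (e(1+n/d))^d\}$ restrictions to a set of $n$
instances.

For $q:X \ra [0,1]$, a \emph{$q$-random set} contains each $x$
independently with probability $q(x)$. We write
$q(U) = \sum_{x \in U}q(x)$. A \emph{thinning} of a set keeps each element
independently with probability $1/R$. If $q \le 1/2$, then a $q$-random
set $A$ can be generated as a uniformly random subset of a $2q$-random set
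$\hat A$. We call $\hat A$ the \emph{double} of $A$. Given $A$, each
$x \notin A$ lies in $\hat A$ with probability
$q(x)/(1-q(x)) \in [q(x),2q(x)]$.

A randomized mapping $F$ is \emph{equivariant} if $F(gI)$ is distributed
like $gF(I)$ for each input $I$ and each $g \in G$. Any $F$ becomes
equivariant when it is replaced by $I \mapsto g^{-1}F(gI)$ with a uniformly
random $g \in G$. We call this \emph{symmetrization}. It preserves the
guarantees stated below, since they hold for all inputs and do not refer
to names.

Hu, Wu, Li and Wang~\cite{HWLW2017} proved that each finite class of
VC-dimension at most $d$ has $\RTD \le 40d^2$. We apply this to the
restriction of $C$ to each $Y \seq X$. The recursive teaching sets yield
sets $H_Y(c) \seq Y$ of size at most $D$, depending only on $Y$ and
$c_{|Y}$, with the no-clash property
\begin{equation} \label{eq:no-clash}
a_{|Y} \neq b_{|Y}\ \impl\ (H_Y(a) \cup H_Y(b)) \cap (a \sd b) \neq \eset
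\enspace .
\end{equation}
Indeed, the set of the concept that is removed first excludes the other
one. The quadratic size of $D$ will affect our sample size only through
$\log D$.

\begin{lemma} \label{lem:weights}
For each $0 < \tau \le 1$, there are weights $\pi_c:X \ra [0,\tau]$,
$c \in C$, such that:
\begin{description}
\item[(W1)] $\pi_c(X) \le D$, and $\pi_{gc}(gx) = \pi_c(x)$ for all
$g \in G$.
\item[(W2)] If $|a \sd b| \ge 1/\tau$, then
$\pi_a(a \sd b) + \pi_b(a \sd b) \ge 1/2$.
\item[(W3)] $\|\pi_a - \pi_b\|_1 \le 2D\tau|a \sd b|$.
\end{description}
\end{lemma}

\begin{proof}
Let $Y$ be $\tau$-random, let $g \in G$ be uniformly random, and set
$\pi_c(x) = \Pr[gx \in H_Y(gc)]$. Then $\pi_c \le \tau$ and (W1) are clear.
The set $Y$ meets $ga \sd gb$ with probability $1-(1-\tau)^{|a \sd b|}$. If
it does, then~(\ref{eq:no-clash}) applies, which gives (W2). If it does not,
then $H_Y(ga) = H_Y(gb)$, which gives (W3).
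\end{proof}

The next lemma rounds a concept in such a way that nearby concepts are
treated alike. It rests on the one-inclusion prediction rule of Haussler,
Littlestone and Warmuth~\cite{HLW1994}.

\begin{lemma} \label{lem:rounding}
For each $\ell \ge 1$, there is an equivariant randomized mapping that
assigns a concept $\rd_\ell(V,c) \in V$ to each pair with $c \in V \seq C$,
such that:
\begin{description}
\item[(R1)] $\Ex|\rd_\ell(V,c) \sd c| \le 8D\ell$.
\item[(R2)] If $a,b \in V$ and $|a \sd b| \le \ell$, then $\rd_\ell(V,a)$
and $\rd_\ell(V,b)$ have total variation distance at most $1/4$.
\end{description}
\end{lemma}

\begin{proof}
Let $Y$ be $\tau$-random with $\tau = 1/(4\ell)$. We extend $c_{|Y}$ to a
function $f$ on $X$. Let $x \notin Y$. If $C$ realizes only one extension of
$c_{|Y}$ to $Y \cup \{x\}$, then $f(x)$ is taken from it. Otherwise,
by~(\ref{eq:no-clash}), $x$ belongs to the set $H_{Y \cup \{x\}}$ of one of
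the two extensions, and $f(x)$ is taken from the other one. Hence
\[
\Pr[f(x) \neq c(x)] \le \Pr[x \in H_{Y \cup \{x\}}(c)]
= \Pr[x \in H_Y(c)]/\tau \enspace ,
\]
so that $\Ex|f \sd c| \le D/\tau$. Return a member of $V$ nearest to $f$,
with all ties broken by fixed rules. Its distance from $c$ is at most
$2|f \sd c|$, which gives (R1). The output depends on $c$ only through
$c_{|Y}$, which gives (R2). Finally, symmetrize.
\end{proof}

The following tail bound comes from the relative-entropy form of Shearer's
inequality. The method is the one used for read-$k$ families
in~\cite{GLSS2015}.

\begin{lemma} \label{lem:amplification}
Let $\xi = (\xi_1,\ldots,\xi_n)$ have independent components with finite
ranges. Let $J \seq [n]$ be independent of $\xi$ with
$\Pr[i \in J] \le 1/R$ for all $i$. Let $\cF$ be an event such that
$\Pr[\cF \mid \xi,J]$ depends only on $(J,\xi_J)$. If
$u := \Pr[\cF] \le 1/16$, then
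\[
\Pr\big[\, \Pr[\cF \mid \xi] \ge 1/3 \,\big] \le 16 d^{-100} u \enspace .
\]
\end{lemma}

\begin{proof}
Let $\beta$ be the left-hand side, and assume $\beta>0$. Let $P$ be the law
of $\xi$, and let $P'$ be $P$ conditioned on $\Pr[\cF \mid \xi] \ge 1/3$.
The chain rule writes $\KL(P'\|P) = \log(1/\beta)$ as $\sum_i \delta_i$,
where $\delta_i$ is the divergence of $\xi_i$ given
$\xi_1,\ldots,\xi_{i-1}$. Since $P$ is a product, convexity shows that
conditioning on fewer components cannot increase this term. Therefore
$\KL(P'_J\|P_J) \le \sum_{i \in J}\delta_i$. The event $\cF$ has probability
at least $1/3$ under $P'$ and probability $u$ under $P$. By the
data-processing inequality,
\[
\frac{1}{R}\log\frac{1}{\beta}\ \ge\ \Ex_J \KL(P'_J\|P_J)\ \ge\
\frac{1}{3}\log\frac{1}{u} - 1 \enspace .
\]
Thus $\beta \le (8u)^{R/3} \le 16u \cdot 2^{-R/3} \le 16d^{-100}u$.
\end{proof}

\noindent
We need the double-sample argument of~\cite{VC1971} in the following form.

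\begin{lemma} \label{lem:double}
Let $\cE$ be a family of subsets of a finite set $\hat A$, and let $A$ be a
uniformly random subset of $\hat A$. Each random $E \in \cE$, however it
depends on $A$, satisfies
$\Ex|E| \le 3\,\Ex|E \cap A| + 2\log|\cE|$.
\end{lemma}

\begin{proof}
For a fixed set $E$, the variable $(3/2)^{|E \sm A|}(1/2)^{|E \cap A|}$ has
expectation $1$. For the random set $E$, its expectation is therefore at
most $|\cE|$. Jensen's inequality gives
$\log(3/2)\,\Ex|E \sm A| \le \Ex|E \cap A| + \log|\cE|$, and
$\log(3/2) > 1/2$.
\end{proof}

\noindent
The last tool is the stable lottery of Cheng, Jiang, Munagala and
Wang~\cite{CJMW2020}.

\begin{lemma} \label{lem:lottery}
Given $k \ge 1$ and a finite non-empty family of real functions on a finite
set $A$, there is a random $k$-tuple $(f_1,\ldots,f_k)$ of members such that
each member $f$ satisfies
$\Ex|\{x \in A : f(x) > \max_i f_i(x)\}| \le |A|/(k+1)$.
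\end{lemma}

\begin{proof}
By the minimax theorem, it suffices to answer each fixed distribution of
$f$. Draw $f_1,\ldots,f_k$ independently from that distribution. By symmetry,
$f(x)$ is the strict maximum of the $k+1$ values with probability at most
$1/(k+1)$.
\end{proof}

\section{Anchoring a Concept by a Random Subset} \label{sec:anchor}

We say that $A \seq X$ \emph{anchors} $c$ if $|gc \sd c| < d^3$ for all
$g \in G_A$. Fixing an $\varepsilon$-net pointwise locates a concept up to
distance $\varepsilon|X|$; see~\cite{DGNN2026} for a recent use of this
fact. We need a distance that is independent of $|X|$, and we need a set
that survives thinning.

\begin{theorem} \label{th:anchor}
There are integers $w = O(d\log^2 d)$ and $t = O(d\log d)$ with the
following property. For each $c \in C$, there is a set $W \seq X$ with
$|W| \le w$ such that, with probability at least $1-\eta$, a thinning of $W$
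has at most $t$ elements and anchors $c$.
\end{theorem}

\begin{proof}
Write $\|g\| = |gc \sd c|$, and note that $\|g^{-1}\| = \|g\|$. Let $N(r,A)$
be the number of restrictions to $A$ of the concepts within distance $r$ of
$c$. We exclude the possible values of $\|g\|$ in stages, from small to
large. The instances spent in a stage are paid for by an increase of
$\log N$. The reason for the increase is that a renaming in $G_A$ carries all
the restrictions to $A$ that occur near $c$ over to the vicinity of $gc$.

Set $\ell_0 = d^3$, $r_{-1} = r_0 = 0$ and $A_{-1} = A_0 = \eset$. Unless the
construction stops in stage $i \ge 1$, this stage defines an integer
$\ell_i \ge d^{10}\ell_{i-1}$ and two random sets $Q_i$ and $\hat B_i$. All
these sets are independent. We then put
\[
A_i = A_{i-2} \cup Q_i \cup \hat B_i\ ,\quad r_i = d^4\ell_i\ ,\quad
\Phi_i = \Ex\log N(r_i,A_i) \enspace ,
\]
with $\Phi_{-1} = \Phi_0 = 0$. Within stage $i$, we abbreviate $A = A_{i-2}$,
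$r = r_{i-2}$ and $\ell = \ell_{i-1}$, so that $r \le d^{-6}\ell$. For each
value of $A$, we fix $N(r,A)$ concepts within distance $r$ of $c$ that are
pairwise different on $A$. We call them the \emph{representatives}. The
choices made in stage $i$ depend on the distribution of $A$, not on its
value.
\begin{enumerate}
\item
Take the weights of Lemma~\ref{lem:weights} with $\tau = 1/\ell$. Say that
$x$ \emph{$s$-splits} $A$ if
$N(r+s,A \cup \{x\}) \ge \frac{3}{2}N(r,A)$. Let $F_s$ be the set of all $x$
that $s$-split $A$ with probability at least $1/2$. From here on, $s$ denotes
the least integer $s \ge \ell$ with $\pi_c(F_s) \ge 1/16$. If there is none,
set $s = \infty$ and stop.
\item
Let $q'$ equal $\pi_c/(2\pi_c(F_s))$ on $F_s$ and $0$ elsewhere. Then
$q'(X) = 1/2$ and $q' \le 8/\ell$. Let $Q_i$ be $q'$-random.
\item
Set $\ell_i = d^{10}s$ and $\kappa = d^2/s \le 1/d$. For
$q \in [0,\kappa]^X$, let $B$ be $q$-random and independent of $A$, and let
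\[
b = \rd_{\ell_i}(G_{A \cup B}\,c\,,\,c)\ ,\quad u_q(x) = \Pr[b(x) \neq c(x)]
\enspace .
\]
Here $G_{A \cup B}\,c$ is the orbit of $c$. Each $u_q(x)$ is a polynomial
in $q$. By Brouwer's fixed-point theorem, we may choose $q$ such that
\begin{equation} \label{eq:fixed-point-1}
\forall x \in X:\ q(x) = \kappa\,\varphi(u_q(x)) \enspace .
\end{equation}
Let $\hat B_i$ be the double of $B$.
\end{enumerate}

\begin{description}
\item[Claim 1:]
In each completed stage, $\Phi_i - \Phi_{i-2} \ge 1/16$ and
$q(X) = O(\Phi_i - \Phi_{i-2})$.
\item[Proof of Claim 1:]
We always have $N(r_i,A_i) \ge N(r,A)$. For $x \in F_s$, we have
$Q_i = \{x\}$ with probability at least $q'(x)/2$. Hence, with probability at
least $1/8$, the set $Q_i$ consists of an instance that $s$-splits $A$. Since
$r+s \le r_i$ and $\log(3/2) > 1/2$, the first assertion follows.

For the second one, write $\hat B = \hat B_i$. Given $A$ and $\hat B$, call
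$E \seq \hat B$ \emph{rich} if at least $N(r,A)/2$ of the restrictions
counted by $N(r_i,A \cup \hat B)$ differ from $c$, within $\hat B$, exactly
on $E$. Let $\cE$ consist of the rich sets and the empty set. Then
\[
|\cE| \le 3N(r_i,A \cup \hat B)/N(r,A) \enspace .
\]
Draw $b$ given $A$ and $B$, and write $b = gc$ with $g \in G_{A \cup B}$
chosen as a function of $(A,B,b)$. The set $E = (b \sd c) \cap \hat B$ is
disjoint from $B$. By~(\ref{eq:fixed-point-1}), $q(x)>0$ implies
$u_q(x) > \eta/2$. Therefore
\begin{equation} \label{eq:many-errors}
\Ex|E|\ \ge\ \sum_{x}q(x)u_q(x)\ \ge\ \frac{\eta}{2}\,q(X) \enspace .
\end{equation}

We show next that $E$ is usually rich. If $a$ ranges over the
representatives, then the concepts $ga$ are pairwise different on $A$ and lie
within distance $r+\|g\|$ of $c$. By (R1), we have $\|g\| \le d^3\ell_i$, and
hence $r+\|g\| \le r_i$, except with probability $320/d$. The concept $ga$
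agrees with $b$ on $\hat B$ unless $g(a \sd c)$ meets $\hat B$. As $g$ fixes
$B$ pointwise, this set meets $B$ iff $a \sd c$ does, which has probability at
most $r\kappa$ given $A$. It meets $\hat B \sm B$ with probability at most
$2r\kappa$ given $(A,B,b)$. Since $r\kappa \le d^{-4}$, at least half of the
concepts $ga$ agree with $b$ on $\hat B$, except with probability $6d^{-4}$.
So $E$ is rich except with probability $\varepsilon = O(1/d)$.

Condition on $A$ and $\hat B$, replace $E$ by $\eset$ when it is not rich, and
apply Lemma~\ref{lem:double}. By the Cauchy--Schwarz inequality, the
replacement lowers the overall expectation of $|E|$ by at most
$(\varepsilon\,\Ex|\hat B|^2)^{1/2} \le \sqrt{\varepsilon}\,(2q(X)+1)$.
Together with~(\ref{eq:many-errors}), we get
\[
\frac{\eta}{2}\,q(X)\ \le\ 2(\Phi_i-\Phi_{i-2}) + 4 +
\sqrt{\varepsilon}\,(2q(X)+1) \enspace .
\]
As $d$ is large and $\Phi_i-\Phi_{i-2} \ge 1/16$, the second assertion
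follows.
\item[Claim 2:]
The construction stops after $O(d)$ stages, and
$\sum_i \Ex(|Q_i|+|\hat B_i|) = O(d)$.
\item[Proof of Claim 2:]
Claim 1 gives an absolute constant $\gamma$ with
$\Ex(|Q_i|+|\hat B_i|) \le \gamma(\Phi_i-\Phi_{i-2})$. Summation over the
indices of one parity yields $\Ex|A_i| \le \gamma\Phi_i$. By Sauer's Lemma and
Jensen's inequality, $\Phi_i \le d\log(e(1+\gamma\Phi_i/d))$. Hence
$\Phi_i = O(d)$, and both assertions follow from Claim 1.
\end{description}

Now draw $R$ independent copies of the entire collection of random sets. Let
$A^*$ be the union of all sets $Q_i$ and $\hat B_i$ in all copies.

\begin{description}
\item[Claim 3:]
For each stage, including the last one, the probability that some
$g \in G_{A^*}$ satisfies $\ell \le \|g\| < s$ is at most $d^{-2}$.
\item[Proof of Claim 3:]
We may assume $s > \ell$. Set $s' = s-1$ if $s$ is finite, and
$s' = \max\{\ell,|X|\}$ otherwise. Then $\pi_c(F_{s'}) < 1/16$. Suppose that
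$g$ is as in the claim. By (W1) and (W2),
$\pi_c(c \sd gc) + \pi_c(c \sd g^{-1}c) \ge 1/2$. Replacing $g$ by $g^{-1}$ if
necessary, we obtain $\pi_c(c \sd gc) \ge 1/4$.

Consider one copy of $A$. Let $Z$ be the set of instances at which more than a
quarter of its representatives differ from $c$. Then $|Z| \le 4r$. Let
$x \in (c \sd gc) \sm (Z \cup gZ)$. At least half of the representatives $a$
satisfy both $a(x) = c(x)$ and $(ga)(x) = (gc)(x)$. For each of them, $a$ and
$ga$ agree on $A$ and differ at $x$. Hence $x$ $s'$-splits $A$.

It follows that the instances outside $F_{s'}$ that $s'$-split all $R$ copies
have total weight at least $1/4 - 1/16 - 8rR/\ell \ge 1/8$. This total weight
does not depend on $g$, and its expectation is at most $2^{-R}D$. Markov's
inequality gives the claim.
\item[Claim 4:]
For each completed stage, the probability that some $g \in G_{A^*}$ satisfies
$s \le \|g\| < \ell_i$ is at most $d^{-2}$.
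\item[Proof of Claim 4:]
Let $V_j$ be the orbit $G_{A \cup B}\,c$ in the $j$-th copy, and set
\[
v(x) = \frac{1}{R}\sum_{j=1}^{R}\Pr[x \in \rd_{\ell_i}(V_j,c) \sd c]
\enspace ,
\]
where the probability refers to the rounding only. Suppose that $g$ is as in
the claim. Then $gV_j = V_j$. For $x \in c \sd gc$, (R2) gives
\[
\Pr[x \in \rd_{\ell_i}(V_j,c) \sd c] +
\Pr[x \in \rd_{\ell_i}(V_j,gc) \sd gc] \ge 3/4 \enspace .
\]
By equivariance, this implies $v(x) + v(g^{-1}x) \ge 3/4$. Hence at least
$\|g\|/2 \ge s/2$ instances satisfy $v(x) \ge 1/3$.

By~(\ref{eq:fixed-point-1}) and Claim 2, the number of instances with
$u_q(x) \ge \eta$ is at most $q(X)/\kappa = O(s/d) < s/4$. To each of the other
instances, we apply Lemma~\ref{lem:amplification}, with the $R$ copies as
components and a uniformly random singleton as $J$. By (R1), the expected
number of them with $v(x) \ge 1/3$ is at most
$16d^{-100} \cdot 8Dd^{10}s$. This number reaches $s/4$ with probability at
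most $d^{-2}$.
\end{description}

The intervals in Claims 3 and 4 cover all integers from $d^3$ on. So $A^*$
anchors $c$ except with probability $O(1/d)$. The set $A^*$ is $q^*$-random
for some $q^*$ with $q^*(X) = O(Rd)$ and
\[
q^*(x)\ \le\ R\sum_{i \ge 1}\frac{8+2d^2}{\ell_{i-1}}\ \le\ \frac{5R}{d}\ \le\
\frac{1}{R} \enspace .
\]
Hence $A^*$ is distributed like a thinning of an $Rq^*$-random set $W$. By
Markov's inequality, some value of $W$ has size at most $w = O(R^2d)$ and has
thinnings that fail to anchor $c$ with probability $O(1/d) \le \eta/2$. A
thinning of this set has more than $t = \lceil 2w/(\eta R) \rceil$ elements
with probability at most $\eta/2$.
\end{proof}

\section{Decoding an Unordered Sample} \label{sec:decoding}

A learner cannot tell which examples in a sample come from $W$. It can,
however, thin the sample, and this operation treats all examples alike. We let
each thinning vote on the labels of the target $c$ and on its weights $\pi_c$.
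The teacher chooses a distribution of samples that is concentrated on $W$ and
on the instances where the votes, under this very distribution, tend to go
wrong.

\begin{theorem} \label{th:decoding}
There is an integer $s_* = O(d\log^3 d)$ with the following property. For all
$c_1,\ldots,c_m \in C$ with $\log m \le d\log^2 d$, there is an invariant
learner $L$ such that, for each $j \in [m]$ and each $U \seq X$ with
$|U| \le 2d$, some set $Z$ with $U \seq Z \seq X$ and $|Z| \le s_*$ satisfies
$L(c_j[Z]) = c_j$.
\end{theorem}

\begin{proof}
Set $\ell = d^6$ and take the weights of Lemma~\ref{lem:weights} with
$\tau = 1/\ell$. Let $W_j$ be the set that Theorem~\ref{th:anchor} provides for
$c_j$.

\paragraph{Votes.}
Let $T$ be a realizable sample. A \emph{hint} for $T$ is a non-empty set of the
form
\[
K = \{gc_j : g \in G \mbox{ and } gz = \psi(z) \mbox{ for all } z \in Q\}
\enspace ,
\]
where $j \in [m]$, $Q \seq c_j[W_j]$, $|Q| \le t$ and $\psi:Q \ra T$. The family
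$\cK(T)$ of all hints is non-empty, grows with $T$, and satisfies
\begin{equation} \label{eq:hints}
\cK(gT) = g\cK(T)\ \mbox{ and }\ |\cK(T)| \le m(1+w|T|)^t \enspace .
\end{equation}
Let $\pi_K$ be the average of $\pi_a$ over $a \in K$, and let $k = 12/\eta$.
Given $T$, choose a concept $h \in C$ that is consistent with $T$. Draw
$K_1,\ldots,K_k \in \cK(T)$ according to Lemma~\ref{lem:lottery}, applied to the
functions $\pi_K$ on the instances of $T$. Symmetrize these choices. The
\emph{vote} of $T$ is the random function
\[
\nu(x,y) = \left\{ \begin{array}{ll}
\max_i \pi_{K_i}(x) & \mbox{if $y = h(x)$} \\
0 & \mbox{otherwise}
\end{array} \right. \enspace .
\]
Its values are at most $\tau$, and they sum to at most $kD$. Let $V_T$ be the
set of concepts in $C$ that are consistent with $T$.

\paragraph{The learner.}
Let $S$ be a realizable sample, let $T$ be a thinning of $S$, and let $\nu$ be
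the vote of $T$. For each example $z$, let $\nu_S(z)$ be the largest $v \ge 0$
with $\Pr[\nu(z) \ge v] \ge 1/2$. A concept $a \in C$ \emph{passes on $S$} if it
is consistent with $S$ and meets the following conditions:
\begin{description}
\item[(T1)] $\sum_x \max\{0\,,\,\pi_a(x) - 2\nu_S(x,a(x))\} \le 1/16$.
\item[(T2)] $\sum_x \nu_S(x,1-a(x)) \le 1/16$.
\item[(T3)] $\Pr[x \in \rd_\ell(V_T,a) \sd a] < 1/3$ for each instance $x$ that
does not occur in $S$.
\end{description}
Here $S$ is fixed, and the probabilities refer to the thinning, the vote and the
rounding.

\begin{description}
\item[Claim 1:] At most one concept passes on $S$.
\item[Proof of Claim 1:]
Suppose that $a \neq a'$ both pass. Condition (T1) for $a$ and condition (T2) for
$a'$ give $\pi_a(a \sd a') \le 3/16$. Likewise
$\pi_{a'}(a \sd a') \le 3/16$. By (W2), it follows that $|a \sd a'| < \ell$. Pick
$x \in a \sd a'$. It does not occur in $S$. By (T3), $\rd_\ell(V_T,a)$ gives $x$
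the label $a(x)$ with probability greater than $2/3$, whereas $\rd_\ell(V_T,a')$
does so with probability less than $1/3$. This contradicts (R2).
\end{description}
Let $L(S)$ be the concept that passes on $S$, if there is one. The weights, the
votes and the rounding are equivariant. Hence $a$ passes on $S$ iff $ga$ passes
on $gS$, and $L$ is invariant.

\paragraph{The teacher.}
Fix $c = c_j$, $W = W_j$ and $U$. For $p \in [0,1]^X$, consider the following
experiment. Let $Z$ be $p$-random, let $A$ be a thinning of $Z$, and let
$T = c[A]$. Draw $h,K_1,\ldots,K_k$ and $\nu$ as above, and draw
$b = \rd_\ell(V_T,c)$. If $|A \cap W| \le t$, then the orbit
$K^* = G_{A \cap W}\,c$ is a hint for $T$, obtained from $Q = c[A \cap W]$ and the
identity $\psi$. We say that an instance $x$ is \emph{missed} if
\[
h(x) \neq c(x)\quad\mbox{or}\quad b(x) \neq c(x)\quad\mbox{or}\quad
\Big( |A \cap W| \le t \mbox{ and } \pi_{K^*}(x) > \max_i\pi_{K_i}(x) \Big)
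\enspace .
\]
The probability $u_p(x)$ that $x$ is missed is a polynomial in $p$. By Brouwer's
theorem, we may choose $p$ such that
\begin{equation} \label{eq:fixed-point-2}
p(x) = \left\{ \begin{array}{ll}
1 & \mbox{if $x \in W \cup U$} \\
\varphi(u_p(x)) & \mbox{otherwise}
\end{array} \right. \enspace .
\end{equation}

\begin{description}
\item[Claim 2:] $p(X) = O(d\log^3 d)$.
\item[Proof of Claim 2:]
The set $A$ is $(p/R)$-random, and $Z$ plays no further role in this claim. Let
$\hat A$ be the double of $A$, and let $E$ be the set of missed instances in
$\hat A$. Given $A$, $h$, $b$ and the hints, each $x$ lies in $\hat A$ with
probability at least $p(x)/R$. By~(\ref{eq:fixed-point-2}),
\[
\Ex|E|\ \ge\ \frac{1}{R}\sum_x p(x)u_p(x)\ \ge\
\frac{\eta}{2R}\big(p(X) - |W \cup U|\big) \enspace .
\]
Both $h$ and $b$ agree with $c$ on $A$, and $K^*$ is determined by $A$. So
Lemma~\ref{lem:lottery} gives
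$\Ex|E \cap A| \le \Ex|A|/(k+1) \le \eta\,p(X)/(12R)$.

Given $\hat A$, the set $E$ is determined by the restrictions of $h$ and $b$ to
$\hat A$, by $K_1,\ldots,K_k$, and by $K^*$ or the information that
$|A \cap W| > t$. All these hints belong to $\cK(c[\hat A])$.
By~(\ref{eq:hints}), $E$ lies in a family $\cE$ that depends only on $\hat A$ and
has size
\[
|\cE|\ \le\ (1+|\hat A|)^{2d}\,\big(1+m(1+w|\hat A|)^t\big)^{k+1} \enspace .
\]
Since $\Ex|\hat A| \le p(X)$, Jensen's inequality yields
$\Ex\log|\cE| = O(d\log d \cdot \log(d+p(X)))$. We apply Lemma~\ref{lem:double}
for each value of $\hat A$ and rearrange:
\[
p(X)\ \le\ 2|W \cup U| + \frac{8R}{\eta}\,\Ex\log|\cE|\ =\
O\big(d\log^2 d \cdot \log(d+p(X))\big) \enspace .
\]
This implies the claim.
\item[Claim 3:] The concept $c$ passes on $S = c[Z]$ with probability
$1-O(1/d)$.
\item[Proof of Claim 3:]
We use Lemma~\ref{lem:amplification} with the indicator vector of $Z$ as $\xi$
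and with a thinning of $X$ as $J$, so that $A = Z \cap J$. Let
$X_0 = \{x : u_p(x) \ge \eta\}$. By~(\ref{eq:fixed-point-2}), we have $p = 1$ on
$X_0$. Hence $X_0 \seq Z$, and Claim 2 gives $\tau|X_0| = O(1/d)$.

We begin with (T3). Only instances outside $X_0$ can violate it. By
Lemma~\ref{lem:amplification} and (R1), a violation has probability at most
\[
16d^{-100}\sum_{x}\Pr[b(x) \neq c(x)]\ \le\ 16d^{-100} \cdot 8D\ell\ =\ O(1/d)
\enspace .
\]

As for (T2), let $x \notin X_0$, $z = (x,1-c(x))$ and $v>0$. The event
$\nu(z) \ge v$ implies $h(x) \neq c(x)$, so its probability is less than $\eta$.
Lemma~\ref{lem:amplification} gives
$\Pr[\nu_S(z) \ge v] \le 16d^{-100}\Pr[\nu(z) \ge v]$. Integrating over $v$ and
summing over $x$, we see that the sum in (T2) has expectation at most
$\tau|X_0| + 16d^{-100}kD = O(1/d)$.

It remains to treat (T1). Call $A$ \emph{good} if $A \cap W$ has at most $t$
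elements and anchors $c$. Since $W \seq Z$, this happens with probability at least
$1-\eta$. For good $A$, all members of $K^*$ are within distance $d^3$ of $c$, and
(W3) gives $\|\pi_{K^*}-\pi_c\|_1 \le 2D\tau d^3 = 80/d$. Let
\[
X_1 = \big\{x : \Pr[A \mbox{ is good and } \pi_{K^*}(x) < \pi_c(x)/2] > \eta\big\}
\enspace .
\]
Then $\eta\,\pi_c(X_1)/2 \le 80/d$. Now let $x \notin X_0 \cup X_1$. Except with
probability $3\eta < 1/16$, the set $A$ is good, $x$ is not missed, and
$\pi_{K^*}(x) \ge \pi_c(x)/2$. In that case $\nu(x,c(x)) \ge \pi_c(x)/2$. By
Lemma~\ref{lem:amplification}, we have $\nu_S(x,c(x)) \ge \pi_c(x)/2$ except with
probability $d^{-100}$. So the sum in (T1) has expectation at most
$\tau|X_0| + \pi_c(X_1) + d^{-100}D = O(1/d)$.

Markov's inequality, applied to the two sums, proves the claim.
\end{description}
We always have $U \seq Z$, and $|Z| \le 2p(X)$ holds with probability at least
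$1/2$. By Claims 2 and 3, some value of $Z$ has all the required properties.
\end{proof}

\section{Bounding IMN in Terms of VCD} \label{sec:bound}

Theorem~\ref{th:decoding} limits the number of orbits that one learner can serve.
If there are more orbits of concepts, then there are also many orbits of samples,
and a matching argument takes over. The following lemma is obtained by averaging
the linear-algebra proof of Sauer's Lemma~\cite{Sm1997} over $G$.

\begin{lemma} \label{lem:orbits}
One can assign to the orbits $O$ of $G$ on $C$ pairwise distinct orbits
$\omega(O)$ of labeled samples of size at most $d$, such that each $c \in O$ is
consistent with some member of $\omega(O)$.
\end{lemma}

\begin{proof}
Regard the values $c(x)$ as real variables on $C$. Any $d+1$ instances have a
labeling that is not realizable. The indicator of this labeling vanishes on $C$,
which expresses the product of the $d+1$ variables by monomials of lower degree.
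Hence the indicators of the samples of size at most $d$ span all real functions
on $C$.

For an orbit $\omega$ of such samples, let $f_\omega(c)$ count the members of
$\omega$ that $c$ is consistent with. Averaging over $G$ shows that the functions
$f_\omega$ span all functions that are constant on orbits. So the matrix
$(f_\omega(O))_{O,\omega}$ has full row rank. A non-zero term in the expansion of a
non-zero maximal minor gives the assignment.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $m$ be the number of orbits of $G$ on $C$. We show that $\IMN(C) \le s_*$.

Suppose first that $\log m \le d\log^2 d$. Apply Theorem~\ref{th:decoding} to one
concept from each orbit, with $U = \eset$. By invariance, the resulting learner
recovers every concept in $C$ from a consistent sample of size at most $s_*$.

Suppose now that $\log m > d\log^2 d$. Form a bipartite graph between the orbits
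$O$ of concepts and the orbits $\Omega$ of samples of size at most $s_*$. Join $O$
and $\Omega$ if there are $c \in O$ and $S \in \Omega$ with the following
properties:
\begin{enumerate}
\item The concept $c$ is consistent with $S$.
\item Each $g \in G$ with $gS = S$ satisfies $gc = c$.
\item The sample $S$ contains a member of $\omega(O)$.
\end{enumerate}
A set of size at most $s_*$ has at most $\Delta := (s_*+1)^d$ subsets of size at
most $d$. Since the orbits $\omega(O)$ are distinct, each $\Omega$ has degree at
most $\Delta$.
\begin{description}
\item[Claim:] Each $O$ has degree at least $\Delta$.
\item[Proof:]
By Lemma~\ref{lem:orbits}, there are at least $m$ orbits of realizable samples of
size at most $d$. Hence there are at least $m/2^d$ orbits of subsets of $X$ of size
at most $d$. Fix $c \in O$ and $U_0$ with $c[U_0] \in \omega(O)$. For any
$U_1 \seq X$ with $|U_1| \le d$, apply Theorem~\ref{th:decoding} to the single
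concept $c$ and to $U = U_0 \cup U_1$. The resulting sample has all three
properties, the second one because an invariant learner maps it to $c$. So each of
the orbits of subsets occurs within some neighbor of $O$, while a single neighbor
accounts for at most $\Delta$ of them. The degree of $O$ is therefore at least
$m/(2^d\Delta)$. This exceeds $\Delta$, because $\log(2^d\Delta^2) = O(d\log d)$
and $d$ is large.
\end{description}
The two degree bounds imply Hall's condition. So the orbits $O$ can be matched to
pairwise distinct neighbors. For each matched pair, take $c$ and $S$ as above and
set $L(gS) = gc$ for all $g \in G$. By the second property, $L$ is well defined. It
is invariant, and it recovers every concept from a consistent sample of size at
most $s_*$.
\end{proof}

\section{A Final Look at the Cost of Avoiding Collusion} \label{sec:final-look}

Hanneke and Shaeiri~\cite[Theorem~1]{HS2026} construct, for all large $d$, a finite
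class of VC-dimension $d$ whose $\NCTD$ and $\RTD$ are $\Omega(d^2)$. Together with
Theorem~\ref{th:main} and Section~\ref{sec:first-look}, this separates the two
notions of collusion from the introduction.

\begin{corollary}
The largest value of $\IMN$ on finite classes of VC-dimension $d$ is at least $d$
and at most $O(d\log^3 d)$. There are classes of VC-dimension $d$ on which $\NCTD$
and $\RTD$ exceed $\IMN$ by a factor of $\Omega(d/\log^3 d)$.
\end{corollary}

\noindent
Theorem~\ref{th:main} also has a consequence that does not mention teaching.

\begin{corollary}
Let $\Gamma$ be a group of permutations of a finite set $X$, and let $c \seq X$ be
a set whose orbit has VC-dimension at most $d$, where $d \ge 2$. Then there are sets
$P \seq c$ and $Q \seq X \sm c$ of size $O(d\log^3 d)$ such that each
$g \in \Gamma$ with $gP = P$ and $gQ = Q$ satisfies $gc = c$.
\end{corollary}

\begin{proof}
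Let $C$ be the orbit of $c$, so that $\Gamma \seq G$. Take a matching $M$ of cost
$\IMN(C)$ that satisfies~(\ref{eq:invariant}). Let $P$ and $Q$ be the instances of
the positive and of the negative examples in $M(c)$, and
apply~(\ref{eq:invariant}) with $c' = c$.
\end{proof}

\paragraph{Open Problems.}
Does $\IMN(C) = O(\VCD(C))$ hold for all finite classes? Can a nearly linear bound
be attained by an invariant learner that runs in time polynomial in
$|C| \cdot |X|$?

\begin{thebibliography}{99}

\bibitem{BCIM2026}
F.~Benevides, A.~da~Cunha, A.~Ibiapina, and R.~F.~Moura.
Quadratic lower bounds for recursive teaching, no-clash teaching and stable sample
compression. arXiv:2612.21318, 2026.

\bibitem{CLW2026}
Z.~Chen, Y.~Liang, and X.~Wang.
Quadratic lower bound for recursive teaching dimension of finite VC classes.
arXiv:2612.20212, 2026.

\bibitem{CJMW2020}
Y.~Cheng, Z.~Jiang, K.~Munagala, and K.~Wang.
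Group fairness in committee selection.
\emph{ACM Transactions on Economics and Computation}, 8(4), 2020.

\bibitem{DGNN2026}
A.~Dahan, M.~Grohe, D.~Neuen, and T.~Novotn\'y.
Robust graph isomorphism, quadratic assignment and VC dimension.
arXiv:2604.12584, 2026.

\bibitem{FGHHT2024}
C.~Ferri, D.~Garigliotti, B.~A.~T.~H{\aa}vardstun, J.~Hern\'andez-Orallo, and
J.~A.~Telle.
When redundancy matters: Machine teaching of representations.
arXiv:2401.12711, 2024.

\bibitem{GLSS2015}
D.~Gavinsky, S.~Lovett, M.~Saks, and S.~Srinivasan.
A tail bound for read-$k$ families of functions.
\emph{Random Structures \& Algorithms}, 47(1):99--108, 2015.

\bibitem{GM1996}
S.~A.~Goldman and H.~D.~Mathias.
Teaching a smarter learner.
\emph{Journal of Computer and System Sciences}, 52(2):255--267, 1996.

\bibitem{HS2026}
S.~Hanneke and A.~Shaeiri.
Refuting the RTD, NCTD, and stable sample compression conjectures.
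arXiv:2612.23478, 2026.

\bibitem{HLW1994}
D.~Haussler, N.~Littlestone, and M.~K.~Warmuth.
Predicting $\{0,1\}$-functions on randomly drawn points.
\emph{Information and Computation}, 115(2):248--292, 1994.

\bibitem{HWLW2017}
L.~Hu, R.~Wu, T.~Li, and L.~Wang.
Quadratic upper bound for recursive teaching dimension of finite VC classes.
In \emph{COLT}, PMLR 65, pages 1147--1156, 2017.

\bibitem{KSZ2019}
D.~Kirkpatrick, H.~U.~Simon, and S.~Zilles.
Optimal collusion-free teaching.
In \emph{ALT}, PMLR 98, pages 506--528, 2019.

\bibitem{MSSZ2022}
F.~Mansouri, H.~U.~Simon, A.~Singla, and S.~Zilles.
On batch teaching with sample complexity bounded by VCD.
In \emph{Advances in Neural Information Processing Systems 35}, 2022.

\bibitem{S1972}
N.~Sauer.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13(1):145--147, 1972.

\bibitem{ST2024}
H.~U.~Simon and J.~A.~Telle.
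MAP- and MLE-based teaching.
\emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2307.05252.

\bibitem{ST2025}
H.~U.~Simon and J.~A.~Telle.
The hierarchy of saturating matching numbers.
arXiv:2503.14061, 2025.

\bibitem{Sm1997}
R.~Smolensky.
Well-known bound for the VC-dimension made easy.
\emph{Computational Complexity}, 6(4):299--300, 1997.

\bibitem{VC1971}
V.~N.~Vapnik and A.~Ya.~Chervonenkis.
On the uniform convergence of relative frequencies of events to their
probabilities.
\emph{Theory of Probability and its Applications}, 16(2):264--280, 1971.

\bibitem{ZLHZ2011}
S.~Zilles, S.~Lange, R.~Holte, and M.~Zinkevich.
Models of cooperative teaching and learning.
\emph{Journal of Machine Learning Research}, 12:349--384, 2011.

\end{thebibliography}

\end{document}
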